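\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Rq}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}

\title[Optimal sample size for regular random matrices]{The optimal sample size for estimating the covariance of regular random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $B$ be an $n\times n$ positive semidefinite random matrix with mean $I_n$. Youssef proved that the average of $Cn\eps^{-2-2/\eta}$ independent copies of $B$ is within $\eps$ of $I_n$, in expected operator norm, if for every orthogonal projection $P$ the tail of $\|PBP\|$ is at most $ct^{-1-\eta}$ beyond $c\rank(P)$. We find the optimal sample size, and we allow it to be sublinear in $n$. If the tail bound holds beyond $K\rank(P)/n$, where $2\le K\le cn$ and $0<\eta<1$, then
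$$C\left(K\eps^{-2}+\eps^{-1-1/\eta}\log n\right)$$
copies suffice. Youssef's hypothesis is the case $K=cn$. If the tail bound is assumed only for projections of rank $1$ and $n$, the same holds with $K\log n/\log K$ in place of $K$. The case $\eta\ge1$ is also treated. For small $\eps$ and large enough $c$, all these bounds are optimal up to constants depending on $c$ and $\eta$.
\end{abstract}

\maketitle

\section{Introduction}

Quantitative laws of large numbers for matrices are a basic tool in statistics and in convex geometry. Let $B$ be an $n\times n$ positive semidefinite random matrix with $\E B=I_n$, let $B_1,B_2,\dots$ be independent copies of $B$, and put
$$
\err_N(B)=\E\Big\|\frac1N\sum_{i=1}^NB_i-I_n\Big\|,
$$
where $\|\cdot\|$ is the operator norm. We ask how large $N$ must be in order that $\err_N(B)\le\eps$.

For $B=XX^t$ this is the problem of covariance estimation. Rudelson \cite{R} showed that $Cn\log n$ samples suffice, for fixed $\eps$, when $|X|\le\sqrt n$. The logarithm was removed for log-concave vectors by Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT}, and under a polynomial tail condition on all projections by Srivastava and Vershynin \cite{SV}. Youssef extended the latter result to matrices of any rank.

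\begin{theo}[Youssef \cite{Y}]\label{th-youssef}
Suppose that $B$ satisfies
\begin{equation}\tag{$MSR$}
\Prob(\|PBP\|\ge t)\le ct^{-1-\eta}\qquad\text{for all }t\ge c\rank(P)
\end{equation}
and all orthogonal projections $P$. If $\eps\in(0,1)$ and $N\ge C(c,\eta)\,n\,\eps^{-2-2/\eta}$, then $\err_N(B)\le\eps$.
\end{theo}

Most of the later progress concerns rank one. After \cite{MP,GLPT}, Tikhomirov \cite{Ti} considered $B=XX^t$ with $X$ centered and $\langle Bx,x\rangle$ bounded in $L_p$ over the unit vectors $x$, for some $p>1$. For $N\ge2n$ he bounded the error, with probability $1-1/n$, by a multiple of
$$
\frac1N\max_{i\le N}\|B_i\|+\Big(\frac nN\Big)^{1-1/p}\log^4\frac Nn+\Big(\frac nN\Big)^{1-1/\min(p,2)}.
$$
Under $(MSR)$ this gives the sample size $n\eps^{-2}$ when $\eta>1$, and more than $n\eps^{-1-1/\eta}$ when $\eta\le1$. Dimension-free versions for $p>2$ are in \cite{AZ,JMSW}. For arbitrary rank, Zhivotovskiy \cite{Z} obtained the sample size $n\eps^{-2}$ when the variables $\langle Bx,x\rangle$ are subexponential.

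When $\E B=I_n$, all these results require at least $n$ samples. This is unavoidable in rank one. In higher rank the evident obstruction is only $N\ge\E\|B\|/(1+\eps)$, and $\|B\|$ can be much smaller than $n$. If $\|B\|\le K$, the matrix Chernoff inequality \cite{AW,Tr} gives the sample size $K\eps^{-2}\log n$. The inequalities of Brailovskaya and van Handel \cite{BvH} have no logarithm in their leading term, but they still contain a term $K\log n/N$. For the smallest eigenvalue alone, see also \cite{Tr2}.

Our purpose is to find the correct form of Theorem~\ref{th-youssef}, with the size of $B$ as a free parameter. Throughout the paper
$$
n\ge2,\qquad c\ge1,\qquad \eta>0,\qquad 2\le K\le cn .
$$
The letter $C$ denotes positive constants which depend only on $c$ and $\eta$, and whose value may vary.

\begin{defi}\label{def}
Let $B$ be an $n\times n$ positive semidefinite random matrix with $\E B=I_n$. We say that $B$ satisfies $(MSR_K)$ if
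\begin{equation}\label{eq-def}
\Prob(\|PBP\|>t)\le ct^{-1-\eta}\qquad\text{for all }t\ge K\,\frac{\rank(P)}n
\end{equation}
and all nonzero orthogonal projections $P$. We say that $B$ satisfies $(MER_K)$ if \eqref{eq-def} holds for the two extreme ranks, $\rank(P)=1$ and $\rank(P)=n$.
\end{defi}

Thus $(MSR)$ implies $(MSR_{cn})$, and $(MSR_K)$ implies $(MER_K)$. For $\eps\in(0,1)$ set
$$
h_\eta(\eps)=\begin{cases}
\eps^{-1-1/\eta}&\text{if }\eta<1,\\
\eps^{-2}\log(e/\eps)&\text{if }\eta=1,\\
\eps^{-2}&\text{if }\eta>1.
\end{cases}
$$
Our main result is as follows.

\begin{theo}\label{th-main}
Let $B$ satisfy $(MSR_K)$ and let $\eps\in(0,1)$. Then $\err_N(B)\le\eps$ whenever
\begin{equation}\label{eq-main}
N\ge C\Big(\frac K{\eps^2}+h_\eta(\eps)\log n\Big).
\end{equation}
\end{theo}

Under the hypothesis of Theorem~\ref{th-youssef}, the sample size $n\eps^{-2-2/\eta}$ therefore drops to $n\eps^{-2}+h_\eta(\eps)\log n$. The heaviness of the tails affects only a term which is logarithmic in the dimension. For smaller $K$, and $\eta>1$, the product $K\log n$ of the Chernoff bound becomes the sum $K+\log n$.

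The second result measures the cost of discarding the projections of intermediate rank.

\begin{theo}\label{th-weak}
Let $B$ satisfy $(MER_K)$ and let $\eps\in(0,1)$. Then $\err_N(B)\le\eps$ whenever
\begin{equation}\label{eq-weak}
N\ge C\Big(\frac K{\eps^2}\cdot\frac{\log n}{\log K}+h_\eta(\eps)\log n\Big).
\end{equation}
If $\|B\|\le K$ almost surely, the term $h_\eta(\eps)\log n$ can be omitted.
\end{theo}

When $K\ge n^\alpha$ for a fixed $\alpha>0$, and in particular in the setting of Theorem~\ref{th-youssef}, the intermediate projections are not needed. When $K\to\infty$ and $K=n^{o(1)}$ they are needed, because neither bound can be improved.

\begin{theo}\label{th-lower}
Let $c\ge c_0(\eta)$ and $0<\eps\le\eps_0(\eta)$. If $\err_N(B)\le\eps$ for every $n\times n$ matrix $B$ satisfying $(MSR_K)$, then \eqref{eq-main} holds with $C^{-1}$ in place of $C$. The same is true of $(MER_K)$ and \eqref{eq-weak}.
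\end{theo}

The proof of Theorem~\ref{th-main} uses the barrier method of Batson, Spielman and Srivastava \cite{BSS}, with random shifts as in \cite{SV,Y,CT}. The new ingredient is a perturbation inequality for the potential
$$
\Phi(X)=\int_0^1\Tr e^{sX}\,ds .
$$
Below the barrier, $\Phi$ behaves like the trace of the resolvent. Above it, $\Phi$ behaves like the trace exponential of \cite{AW}, so some eigenvalues are allowed to cross. A different interpolation between these two potentials was used for sparsification in \cite{ALO}.

Theorem~\ref{th-weak} is proved by the moment method, through the Hoeffding decomposition. We split multiplication by $B_i$ into creation, annihilation and conservation parts, as is classical in quantum probability \cite{HP}. Creation and annihilation operators were recently applied to matrix concentration in \cite{BKNPW}. To bound the conservation part, we gain a small factor from each new matrix in a product. A related gain appears for vectors in Tikhomirov's coloring argument \cite[Proposition~10]{Ti}.

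Section~\ref{sec-ex} contains elementary facts and examples. In Sections~\ref{sec-main} and~\ref{sec-weak} we deduce Theorems~\ref{th-main} and~\ref{th-weak} from two auxiliary results, Theorems~\ref{th-step} and~\ref{th-moment}, which are proved in Sections~\ref{sec-step} and~\ref{sec-moment}. Theorem~\ref{th-lower} is proved in Section~\ref{sec-lower}. Section~\ref{sec-lc} treats log-concave matrices.

\section{Properties $(MSR_K)$, $(MER_K)$ and examples}\label{sec-ex}

For a random variable $Z\ge0$ write
$$
[Z]=\sup_{t>0}\,t\,\Prob(Z>t)^{1/(1+\eta)} .
$$
Since $K/n\le c$, each of the two properties implies
\begin{equation}\label{eq-marg}
[\langle Bx,x\rangle]\le c\qquad\text{for all }x\in S^{n-1}.
\end{equation}
Given $\eps\in(0,1)$, we always put
\begin{equation}\label{eq-beta}
\beta=\frac1{\eps\,h_\eta(\eps)}\in(0,\eps].
\end{equation}
We need two standard facts about weak moments.

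\begin{lem}\label{lem-weak}
{\rm(i)} For nonnegative random variables $Z_j$ we have $[\sum_jZ_j]\le C\sum_j[Z_j]$.

{\rm(ii)} If $[Z]\le C$, then $\E\min(\beta Z,\beta^2Z^2)\le C\beta\eps$. In particular,
\begin{equation}\label{eq-trunc}
\E Z^2\ind_{\{Z\le1/\beta\}}\le C\eps^2h_\eta(\eps),\qquad \E Z\ind_{\{Z>1/\beta\}}\le C\eps .
\end{equation}
\end{lem}

\begin{proof}
(i) By homogeneity it is enough to consider $\sum a_jZ_j$ with $[Z_j]=1$, $a_j\ge0$ and $\sum a_j=1$. Then
$$
\Prob\Big(\sum a_jZ_j>2t\Big)\le\frac1t\sum a_j\E(Z_j-t)_+\le\frac{t^{-1-\eta}}\eta .
$$
(ii) Integration of the tail gives
$$
\E\min(\beta Z,\beta^2Z^2)\le\beta^2+C\beta^{1+\eta}\Big(1+\int_\beta^1t^{-\eta}dt\Big).
$$
This is at most $C\beta^{1+\eta}$, $C\beta^2\log(e/\beta)$ or $C\beta^2$, according as $\eta<1$, $\eta=1$ or $\eta>1$. In each case it is at most $C\beta\eps$.
\end{proof}

\subsection{Exponential moments}

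\begin{prop}
Let $1\le m\le n$ and $L\ge1$. Suppose that $B\succeq0$, $\E B=I_n$ and $\E\exp(m\langle Bx,x\rangle/L)\le e^m$ for all $x\in S^{n-1}$. Then $B$ satisfies $(MSR_K)$ with $K=20Ln/m$, $\eta=2$ and $c=c(L)$. Hence $\err_N(B)\le\eps$ for $N\ge C(L)\,\eps^{-2}(n/m+\log n)$.
\end{prop}

\begin{proof}
If $P$ has rank $k$, a $1/4$-net of the unit sphere of its range gives $\Prob(\|PBP\|>t)\le9^ke^{m-mt/(2L)}$. This is at most $e^{-t/(4L)}$ when $t\ge\max(8L,20Lk/m)$. The range $t<8L$ is covered by the choice of $c$.
\end{proof}

This applies to $B=\frac1m\sum_{j\le m}w_jX_jX_j^t$, provided that $\E B=I_n$, where the $X_j$ are independent subgaussian vectors and the bounded weights $w_j\ge0$ depend in any way on $X_1,\dots,X_m$. The variables $\langle Bx,x\rangle$ need not concentrate around their mean as $m$ grows.

\subsection{Random subspaces}
Let $\Pi$ be a random orthogonal projection of rank $m\le n/2$ such that $\E\,\Pi\otimes\Pi$ is the same as for the uniform distribution on the Grassmannian. Then $B=\frac nm\Pi$ has mean $I_n$ and norm $n/m$, and $\E\langle Bx,x\rangle^2\le3$ on $S^{n-1}$. So $(MER_{n/m})$ holds with $c=3$ and $\eta=1$. If $m\le n^{1-\alpha}$, the last assertion of Theorem~\ref{th-weak} shows that $Cn/(\alpha m\eps^2)$ copies suffice. At least $n/m$ copies are needed just to span $\R^n$.

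\section{Proof of Theorem~\ref{th-main}}\label{sec-main}

We identify a scalar $s$ with the matrix $sI_n$. For $x\in\R$ and a symmetric matrix $X$, put
$$
g(x)=\int_0^1e^{sx}ds,\qquad\Phi(X)=\Tr g(X).
$$
The next result describes one step of the process. It is proved in Section~\ref{sec-step}.

\begin{theo}\label{th-step}
Let $B$ satisfy $(MSR_K)$, let $0<\eps\le1/400$, and let $\beta$ be as in \eqref{eq-beta}. Let $X$ be a deterministic symmetric matrix with
$$
\Phi(X)\le\frac{n\eps}{4K\beta}.
$$
Then there are $s_+,s_-\ge0$, which are Borel functions of $(X,B)$, such that
\begin{align*}
\Phi(X+\beta B-s_+)&\le\Phi(X),&\E s_+&\le\beta(1+C\eps),\\
\Phi(X-\beta B+s_-)&\le\Phi(X),&\E s_-&\ge\beta(1-C\eps).
\end{align*}
\end{theo}

\begin{proof}[Proof of Theorem~\ref{th-main}]
After dividing $\eps$ by a constant, it suffices to show that $\err_N(B)\le C\eps$ when $\eps\le1/400$ and $N\ge K\eps^{-2}+h_\eta(\eps)\log n$. Write $\Sigma=\frac1N\sum_{i\le N}B_i$.

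Let $a=4K\beta/\eps$ and $X_0=-a$. Then $\Phi(X_0)=ng(-a)\le n\min(1,1/a)$. Define
$$
X_i=X_{i-1}+\beta B_i-s_{+,i}
$$
by applying Theorem~\ref{th-step} conditionally on $B_1,\dots,B_{i-1}$. The potential never increases, so the theorem applies at every step, and $\Phi(X_N)\le n$. Jensen's inequality gives $g(x)\ge e^{x/2}$, so $\lambda_{\max}(X_N)\le2\log n$. Since $X_N=\beta N\Sigma-a-\sum_is_{+,i}$, we obtain
$$
\E\lambda_{\max}(\Sigma)\le1+C\eps+\frac{4K}{\eps N}+\frac{2\eps h_\eta(\eps)\log n}N\le1+C\eps .
$$
The same argument for the sequence $X_0'=-a$, $X'_i=X'_{i-1}-\beta B_i+s_{-,i}$ gives $\E\lambda_{\min}(\Sigma)\ge1-C\eps$.

The entry $\Sigma_{11}$ lies between the extreme eigenvalues of $\Sigma$. Therefore
$$
\|\Sigma-I_n\|\le\lambda_{\max}(\Sigma)-\lambda_{\min}(\Sigma)+|\Sigma_{11}-1| .
$$
Split each $(B_i)_{11}$ at the level $1/\beta$ and center the two parts. By \eqref{eq-marg} and \eqref{eq-trunc},
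$$
\E|\Sigma_{11}-1|\le\big(C\eps^2h_\eta(\eps)/N\big)^{1/2}+C\eps\le C\eps.
$$
This completes the proof.
\end{proof}

\begin{Rq}
The same proof works for dependent matrices, provided that each $B_i$ satisfies Definition~\ref{def} for $(MSR_K)$ conditionally on $B_1,\dots,B_{i-1}$. In the last step one centers by conditional expectations and uses the orthogonality of martingale differences.
\end{Rq}

\section{Proof of Theorem~\ref{th-weak}}\label{sec-weak}

The bounded part of $B$ is handled by the following inequality, which is proved in Section~\ref{sec-moment}.

\begin{theo}\label{th-moment}
Let $B_1,\dots,B_N$ be independent copies of an $n\times n$ random matrix $B$ with $0\preceq B\preceq KI_n$ and $\E B\preceq I_n$. Suppose that, for some $\delta\in(0,1]$,
$$
\E\langle Bx,x\rangle^{3/2}\le\delta\sqrt K\qquad\text{for all }x\in S^{n-1}.
$$
Let $q\ge\log n$ be an integer and let $u=\lceil6q/\log(e/\delta)\rceil$. Then
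$$
\Big(\E\Tr\Big(\sum_{i=1}^N(B_i-\E B)\Big)^{2q}\Big)^{1/(2q)}\le6\sqrt{NKu}+3Ku .
$$
\end{theo}

\begin{proof}[Proof of Theorem~\ref{th-weak}]
As before, it suffices to prove that $\err_N(B)\le C\eps$ when \eqref{eq-weak} holds with constant $1$. Let $Z=\|B\|\ind_{\{\|B\|>K\}}$, so that $[Z]\le c$. Write $B=B'+B''+B'''$, where
$$
B'=B\ind_{\{Z=0\}},\qquad B''=B\ind_{\{0<Z\le1/\beta\}},\qquad B'''=B\ind_{\{Z>1/\beta\}}.
$$
We bound the expected norms of the three centered averages.

Let $p=\min(3/2,1+\eta/2)$. By \eqref{eq-marg}, $\E\langle Bx,x\rangle^p\le C_0$ on $S^{n-1}$, for some $C_0=C_0(c,\eta)\ge1$. Hence Theorem~\ref{th-moment} applies to $B'$ with $\delta=\min(1,C_0K^{1-p})$, and
$$
\log(e/\delta)=1+\big((p-1)\log K-\log C_0\big)_+\ge\frac{(p-1)\log K}{1+\log C_0}.
$$
Take $q=\lceil\log n\rceil$. Since $K\le cn$, we have $u\le C\log n/\log K$. So the contribution of $B'$ is at most $6\sqrt{Ku/N}+3Ku/N\le C\eps$. This uses only the first term of \eqref{eq-weak}, and proves the last assertion of the theorem.

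For symmetric matrices $A_i$ and independent random signs $\sigma_i$, one has
$$
\E\Big\|\sum\sigma_iA_i\Big\|\le\Big(2\log(2n)\Big\|\sum A_i^2\Big\|\Big)^{1/2},
$$
see \cite[Theorem~4.1.1]{Tr}. By symmetrization and \eqref{eq-trunc}, the contribution of $B''$ is at most $2\big(2\log(2n)\,\E\|B''\|^2/N\big)^{1/2}\le C\eps$. The contribution of $B'''$ is at most $2\E\|B'''\|\le C\eps$, again by \eqref{eq-trunc}.
\end{proof}

\section{Proof of Theorem~\ref{th-step}}\label{sec-step}

\subsection{Notations}
Let $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The matrix $X_-$ is defined by functional calculus. Put
$$
f(x)=g'(x)=\int_0^1se^{sx}ds,\qquad f[x,y]=\frac{f(x)-f(y)}{x-y},\qquad f[x,x]=f'(x).
$$
All derivatives of $g$ are positive, and $f'\le f$. Hence
\begin{equation}\label{eq-f}
f(x)\le f(x+s)\le e^sf(x)\qquad\text{for }s\ge0 .
\end{equation}
We also have
\begin{equation}\label{eq-g}
g(x)\ge\frac1{1+x_-},\qquad x_-\,g(x)\le1,\qquad x_-\,f'(x)\le2f(x).
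\end{equation}
These are clear for $x\ge0$. For $x<0$, the first two follow from $g(x)=(1-e^x)/|x|$ and $e^x\le1/(1+|x|)$. The third follows from the integration by parts $|x|f'(x)=2f(x)-e^x$.

\subsection{Perturbing the potential}
There is no Sherman--Morrison formula for $\Phi$. Instead, we dominate the second derivative of $\Phi$ by resolvents at complex points. Fix $\Delta\ge1$ and define
$$
a(x)=3f(x)+\Delta f'(x),\qquad
r_x(y)=\mathrm{Re}\,\frac{1+5\mathrm i}{x_++\mathrm i\Delta-y}=\frac{x_+-y+5\Delta}{(x_+-y)^2+\Delta^2}.
$$

\begin{lem}\label{lem-kernel}
For all $x,y\in\R$,
$$
0\le f[x,y]\le2\big(a(x)r_x(y)+a(y)r_y(x)\big).
$$
\end{lem}

\begin{proof}
By symmetry assume that $x\ge y$, and put $d=x_+-y=(x-y)+x_-\ge0$. We have $(x-y)f[x,y]\le f(x)$, and $0\le f[x,y]\le f'(x)$ by convexity. Together with \eqref{eq-g}, this gives
$$
f[x,y]\le\frac{a(x)}{d+\Delta}\le a(x)r_x(y).
$$
It remains to show that
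\begin{equation}\label{eq-neg}
-a(y)r_y(x)\le\frac{a(x)}{2(d+\Delta)}.
\end{equation}
We may assume that $r_y(x)<0$, that is, $b:=x-y_+>5\Delta$. Then $d=b+y_-$, and
$$
-r_y(x)\le\frac1b\le\frac{2+y_-}{d+\Delta}.
$$
By \eqref{eq-g}, $y_-\,a(y)\le3+\Delta\le3a(0)$. As $a$ is increasing, it follows that $(2+y_-)a(y)\le5a(y_+)$.

For $z\ge0$, the integrand in $a(z)=\int_0^1(3s+\Delta s^2)e^{sz}ds$ increases with $s$, so $a'(z)\ge a(z)/2$. Thus $a(x)\ge e^{5/2}a(y_+)\ge10a(y_+)$, and \eqref{eq-neg} follows.
\end{proof}

In the next lemma $V$ may have a large norm. It only has to be small relative to $\Delta+X_-$.

\begin{lem}\label{lem-pert}
Let $X$ be symmetric, $\Delta\ge1$, $0<\theta\le1/200$, and $0\preceq V\preceq\theta(\Delta+X_-)$. Then
\begin{equation}\label{eq-up}
\Phi\big(X+V-200\,\theta(\Delta-1)\big)\le\Phi(X)+e^{200\theta}\Tr Vf(X).
\end{equation}
If $\Delta=1$, then also
\begin{equation}\label{eq-down}
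\Phi(X-V)\le\Phi(X)-e^{-200\theta}\Tr Vf(X).
\end{equation}
\end{lem}

\begin{proof}
Consider any matrix $Y=X+tV-s$ with $|t|\le1$ and $s\ge0$. Let $z$ be a complex number with $\mathrm{Re}\,z\ge0$ and $\mathrm{Im}\,z=\Delta$, and put
$$
M_0=V^{1/2}(z+s-X)^{-1}V^{1/2},\qquad M=V^{1/2}(z-Y)^{-1}V^{1/2}.
$$
For real $x$ we have $|z+s-x|\ge(\Delta+x_-)/\sqrt2$. Since $\|(\Delta+X_-)^{-1/2}V^{1/2}\|^2\le\theta$, it follows that $\|M_0\|\le\sqrt2\,\theta$. The resolvent identity reads $M=M_0+tM_0M$, so $\|M\|\le2\theta$. Taking $z=x_++\mathrm i\Delta$, we conclude that
\begin{equation}\label{eq-res}
\|V^{1/2}r_x(Y)V^{1/2}\|\le2\sqrt{26}\,\theta\qquad\text{for every }x\in\R .
\end{equation}

Let $(\varphi_j)$ be an orthonormal basis of eigenvectors of $Y$, with eigenvalues $y_j$, and let $V_{jk}=\langle V\varphi_j,\varphi_k\rangle$. The formula for the derivative of a matrix function \cite[Theorem~V.3.3]{Bh} gives
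$$
D(Y):=\frac d{d\tau}\Big|_{\tau=0}\Tr Vf(Y+\tau V)=\sum_{j,k}V_{jk}^2\,f[y_j,y_k].
$$
By Lemma~\ref{lem-kernel} and \eqref{eq-res},
$$
D(Y)\le4\sum_ja(y_j)\big\langle r_{y_j}(Y)V\varphi_j,V\varphi_j\big\rangle\le8\sqrt{26}\,\theta\sum_ja(y_j)V_{jj}.
$$
Since $a\le4f+(\Delta-1)f'$ and $32\sqrt{26}<200$, we get
\begin{equation}\label{eq-second}
D(Y)\le200\,\theta\Tr Vf(Y)+\sigma\Tr Vf'(Y),\qquad\sigma:=200\,\theta(\Delta-1).
\end{equation}

For $0\le t\le1$, let $Y_t=X+t(V-\sigma)$ and $\psi(t)=\Tr Vf(Y_t)$. By \eqref{eq-second},
$$
\psi'(t)=D(Y_t)-\sigma\Tr Vf'(Y_t)\le200\,\theta\,\psi(t).
$$
Therefore $\frac d{dt}\Phi(Y_t)=\psi(t)-\sigma\Tr f(Y_t)\le e^{200\theta}\psi(0)$, which proves \eqref{eq-up}.

If $\Delta=1$, then $\sigma=0$, and we use $Y_t=X-tV$ instead. Now $\psi'(t)=-D(Y_t)\ge-200\,\theta\,\psi(t)$. So $\frac d{dt}\Phi(Y_t)=-\psi(t)\le-e^{-200\theta}\psi(0)$, which proves \eqref{eq-down}.
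\end{proof}

\subsection{Using the regularity}
The projections of intermediate rank enter only through the next lemma. It adapts the dyadic argument of \cite[Lemma~3.5]{SV} and \cite[Section~7]{Y}. We let the blocks depend on the level $t$, which preserves the tail exponent.

\begin{lem}\label{lem-dom}
Let $B$ satisfy $(MSR_K)$, and let $H\succ0$ be deterministic with $K\Tr H^{-1}\le n/4$. Then $\xi=(\lambda_{\max}(B-H))_+$ satisfies $[\xi]\le C$.
\end{lem}

\begin{proof}
Fix $t>0$. For $j\ge0$, let $P_j$ be the spectral projection of $H+t$ for the interval $[2^jt,2^{j+1}t)$, and let $n_j$ be its rank. Put
$$
\xi_j=\|P_jBP_j\|\,\ind_{\{\|P_jBP_j\|>Kn_j/n\}} .
$$
Then $[\xi_j]\le c$. Since $\|B^{1/2}P_jB^{1/2}\|=\|P_jBP_j\|$ and $\sum_jn_j/(2^jt)\le2\Tr H^{-1}$, we have
$$
\|B^{1/2}(H+t)^{-1}B^{1/2}\|\le\sum_j\frac{Kn_j/n+\xi_j}{2^jt}\le\frac12+\frac1t\sum_j2^{-j}\xi_j .
$$
If $\xi>t$, the left-hand side exceeds $1$, so $\sum_j2^{-j}\xi_j>t/2$. By Lemma~\ref{lem-weak}(i), this event has probability at most $Ct^{-1-\eta}$.
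\end{proof}

\subsection{Finding the shifts}
Let $X$ and $B$ be as in Theorem~\ref{th-step}, and put $V=\beta B$. By \eqref{eq-g}, the matrix $H=(\eps/\beta)(1+X_-)$ satisfies $K\Tr H^{-1}\le K\beta\Phi(X)/\eps\le n/4$. Lemma~\ref{lem-dom} gives
\begin{equation}\label{eq-dom}
V\preceq\eps(1+X_-)+\beta\xi,\qquad[\xi]\le C .
\end{equation}
This inequality remains true when $X$ is replaced by $X-s$ with $s\ge0$. For $s\ge0$ define
$$
v_s=\frac{\Tr Vf(X-s)}{\Tr f(X-s)} .
$$
For fixed $s$, the ratio $v_s/\beta$ is a deterministic convex combination of variables $\langle Bx,x\rangle$ with $x\in S^{n-1}$. By \eqref{eq-marg}, Lemma~\ref{lem-weak}(i) and \eqref{eq-f},
\begin{equation}\label{eq-v}
\E v_0=\beta,\qquad[v_s]\le C\beta,\qquad v_s\le e^sv_0 .
\end{equation}
Convexity of $g$ gives
\begin{equation}\label{eq-conv}
\Phi(X)-\Phi(X-s)\ge s\Tr f(X-s).
\end{equation}

Let $\tau$ be the smallest $s\ge0$ such that
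$$
e\Tr Vf(X-s)\le\Phi(X)-\Phi(X-s).
$$
It exists, since the left-hand side decreases to $0$ and the right-hand side increases from $0$. If $\tau>s$, then $ev_s>s$ by \eqref{eq-conv}. So \eqref{eq-v} yields $[\tau]\le C\beta$. Put
$$
W=\beta\xi+v_0+\tau,\qquad\text{so that}\qquad[W]\le C\beta .
$$

\emph{Case 1: $W\le1/400$.} Let $\theta=\eps+W$, and set
$$
s_+=v_0\,e^{200\theta+3W},\qquad s_-=v_0\,e^{-200\theta-W}.
$$
By \eqref{eq-dom}, Lemma~\ref{lem-pert} applies with $\Delta=1$, both to $X$ and to $X-s_+$. We have $s_+\le We^{1+3/400}\le3W$, and so $e^{200\theta}v_{s_+}\le s_+$ by \eqref{eq-v}. Now \eqref{eq-up} and \eqref{eq-conv} give
$$
\Phi(X-s_++V)\le\Phi(X-s_+)+s_+\Tr f(X-s_+)\le\Phi(X).
$$
Next, $s_-\le W$, and $\Tr f(X-V)\le\Tr f(X)$ by the monotonicity of eigenvalues. Hence \eqref{eq-f} and \eqref{eq-down} give
\begin{align*}
\Phi(X-V+s_-)&\le\Phi(X-V)+s_-e^W\Tr f(X)\\
&=\Phi(X-V)+e^{-200\theta}\Tr Vf(X)\le\Phi(X).
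\end{align*}

\emph{Case 2: $W>1/400$.} Set
$$
s_+=\tau+200W,\qquad s_-=0 .
$$
Clearly $\Phi(X-V)\le\Phi(X)$. By \eqref{eq-dom}, Lemma~\ref{lem-pert} applies to $X-\tau$ with $\theta=1/200$ and $\Delta=1+200W$. With the definition of $\tau$, it gives
$$
\Phi(X+V-s_+)\le\Phi(X-\tau)+e\Tr Vf(X-\tau)\le\Phi(X).
$$

\subsection{Estimating the shifts}
In Case 1 we have $|s_\pm-v_0|\le C(\eps+W)v_0\le C\eps v_0+CW^2$. In Case 2 we have $|s_\pm-v_0|\le CW$. So in both cases
$$
|s_\pm-v_0|\le C\eps v_0+C\min(W,W^2).
$$
Since $\E v_0=\beta$, Lemma~\ref{lem-weak}(ii) with $Z=W/\beta$ gives $|\E s_\pm-\beta|\le C\beta\eps$. This proves Theorem~\ref{th-step}.\qed

\section{Proof of Theorem~\ref{th-moment}}\label{sec-moment}

\subsection{Notations}
Put $T_i=B_i/K$, $\bar T=\E T_i$, $\mu=N/K$ and $\gamma=\delta/K$. Then $0\preceq T_i\preceq I_n$, $N\bar T\preceq\mu I_n$ and $N\gamma=\delta\mu$. Since $|T_ix|^2\le\langle T_ix,x\rangle$, the hypothesis and Jensen's inequality give
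\begin{equation}\label{eq-gamma}
\E|T_ix|^3\le\gamma|x|^3\quad(x\in\R^n),\qquad\|\bar T\|^2\le\|\bar T\|^{3/2}\le\gamma .
\end{equation}
Let $S=\sum_i(T_i-\bar T)$ and $M=(\E\Tr S^{2q})^{1/(2q)}$. We have to prove that $M\le6\sqrt{\mu u}+3u$, so we may assume that
\begin{equation}\label{eq-M}
M\ge2u,\qquad M^2\ge\mu u .
\end{equation}

We work in the Hilbert space of $n\times n$ matrix-valued functions of $T_1,\dots,T_N$, with inner product $(F,G)=\E\Tr F^tG$ and norm $\|\cdot\|_2$. Let $E_i$ denote integration in $T_i$, and let $Q_i=\mathrm{Id}-E_i$. For $J\subset\{1,\dots,N\}$ put $E_J=\prod_{i\in J}E_i$ and $Q_J=\prod_{i\in J}Q_i$. The Hoeffding decomposition of $F$ is the orthogonal sum $F=\sum_IF_I$, where $F_I=Q_IE_{I^c}F$. Define
\begin{equation}\label{eq-energy}
\mathcal E(F)=\sum_i(Q_iF,T_iQ_iF)=\sum_I\Big(F_I,\sum_{i\in I}T_iF_I\Big).
\end{equation}
For the second equality, note that $Q_iF=\sum_{I\ni i}F_I$. If two different sets $I,I'$ contain $i$, then integration in a variable indexed by $I\triangle I'$ shows that $(F_I,T_iF_{I'})=0$.

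\subsection{Products containing many distinct matrices}

\begin{lem}\label{lem-word}
Let $|J|=u$. Let $R$ be a product whose factors are deterministic contractions or matrices $T_i$ with $i\in J$, and in which each such $T_i$ occurs at least once. Then $(\E\|R\|_{\HS}^3)^{1/3}\le\sqrt n\,\gamma^{u/3}$.
\end{lem}

\begin{proof}
Read the product from right to left, and let $i$ be the last index to make its first appearance. Then $R=R'T_iR''$, where $R''$ contains all the other indices of $J$ but not $i$. By \eqref{eq-gamma}, $E_i|Rx|^3\le\gamma|R''x|^3$. Induction gives $\E|Rx|^3\le\gamma^u|x|^3$. It remains to apply the triangle inequality in $L_{3/2}$ to $\|R\|_{\HS}^2=\sum_k|Re_k|^2$.
\end{proof}

For $|J|=u$, let $\mathcal W_J$ be the set of words $\omega=(i_1,\dots,i_l)$ in the alphabet $J$ which contain every letter of $J$, and whose last letter occurs only once. Write $|\omega|=l$ and $T_\omega=T_{i_1}\cdots T_{i_l}$, and set
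$$
w_J=\sum_{\omega\in\mathcal W_J}u^{-|\omega|}\|T_\omega\| .
$$
The weights $u^{-|\omega|}$ sum to $1$: they form the law of the word obtained by drawing uniform letters from $J$ until all have appeared. So Lemma~\ref{lem-word} gives
\begin{equation}\label{eq-w}
(\E w_J^3)^{1/3}\le\sqrt n\,\gamma^{u/3}.
\end{equation}

\begin{lem}\label{lem-det}
For every set $I$ we have $\displaystyle\Big\|\sum_{i\in I}T_i\Big\|\le u+u\sum_{J\subset I,\ |J|=u}w_J$.
\end{lem}

\begin{proof}
Suppose that $\lambda=\|\sum_{i\in I}T_i\|>u$, and take a unit vector $x$ with $x=\lambda^{-1}\sum_{i\in I}T_ix$. Substitute this identity into itself repeatedly, and stop expanding a term once it contains $u$ distinct letters. After $l$ rounds, the unfinished terms have total norm at most $\binom{|I|}{u-1}((u-1)/\lambda)^l$, which tends to $0$. Hence
$$
1\le\sum_{J\subset I,\ |J|=u}\ \sum_{\omega\in\mathcal W_J}\lambda^{-|\omega|}\|T_\omega\|\le\frac u\lambda\sum_{J\subset I,\ |J|=u}w_J ,
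$$
as required.
\end{proof}

\subsection{Estimating $\mathcal E$}

\begin{lem}\label{lem-energy}
Assume \eqref{eq-M}. If $F=(S/M)^j$ with $0\le j\le q$, then $\mathcal E(F)\le u(\|F\|_2^2+1)$.
\end{lem}

\begin{proof}
The functions $F_I$ with $I\supset J$ sum to $Q_JF$, and they are orthogonal conditionally on $(T_i)_{i\in J}$. Since $w_J$ depends only on $(T_i)_{i\in J}$, formula \eqref{eq-energy} and Lemma~\ref{lem-det} give
\begin{equation}\label{eq-EJ}
\mathcal E(F)\le u\|F\|_2^2+u\sum_{|J|=u}\E\,w_J\|Q_JF\|_{\HS}^2 .
\end{equation}
We show that the last sum is at most $1$. It vanishes if $j<u$, so assume that $j\ge u$.

Fix $J$ and write $S=S'+\sum_{i\in J}T_i$. The matrix $S'=E_JS-u\bar T$ is independent of $(T_i)_{i\in J}$. Put $\rho=\|S'\|$. By Jensen's inequality and \eqref{eq-M},
\begin{equation}\label{eq-rho}
\big(\E(\rho+u)^{2q}\big)^{1/(2q)}\le M+2u\le2M .
\end{equation}
Expand $S^j$ into words in $S'$ and the $T_i$, $i\in J$. The operator $Q_J$ annihilates every word in which some $T_i$ is missing. Give a word the weight $\rho^k$ if $S'$ occurs in it $k$ times. The remaining words have total weight at most $j^u(\rho+u)^{j-u}$, as one sees by first choosing one position for each $T_i$. The operator $Q_J$ has norm at most $2^u$ on $L_3$. So Lemma~\ref{lem-word}, applied conditionally on $S'$, gives
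$$
\big(E_J\|Q_JS^j\|_{\HS}^3\big)^{1/3}\le2^uq^u(\rho+u)^{j-u}\sqrt n\,\gamma^{u/3}.
$$
Now use H\"older's inequality for $E_J$ together with \eqref{eq-w}, and then \eqref{eq-rho}. This yields
$$
\E\,w_J\|Q_JF\|_{\HS}^2\le n^{3/2}\,4^q\Big(\frac{\gamma q^2}{M^2}\Big)^u .
$$
There are at most $(eN/u)^u$ sets $J$, and $n^{3/2}4^q\le e^{3q}$. Since $N\gamma=\delta\mu$ and $M^2\ge\mu u$, the sum in \eqref{eq-EJ} is at most $e^{3q}(e\delta q^2/u^2)^u$.

Let $\ell=\log(e/\delta)$, so that $q/u\le\ell/6$. As $\ell^2e^{-\ell/2}\le16e^{-2}$, we have
$$
\frac{e\delta q^2}{u^2}\le\frac{e^{2-\ell}\ell^2}{36}\le e^{-\ell/2}.
$$
Thus the sum is at most $e^{3q-\ell u/2}\le1$.
\end{proof}

\subsection{Estimating the moment}
Let $F=(S/M)^q$ and $G=(S/M)^{q-1}$. Then $(F,SG)=M$ and $\|F\|_2=1$, while H\"older's inequality gives $\|G\|_2^2\le n^{1/q}\le e$. By Lemma~\ref{lem-energy}, $\mathcal E(F)\le2u$ and $\mathcal E(G)\le4u$.

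In $(F,(T_i-\bar T)G)$, insert $\mathrm{Id}=E_i+Q_i$ on both sides and drop the terms which vanish after integration in $T_i$. Summing over $i$, we obtain
\begin{align*}
M={}&\sum_i(E_iF,T_iQ_iG)+\sum_i(Q_iF,T_iE_iG)\\
&+\sum_i(Q_iF,T_iQ_iG)-\sum_i(Q_iF,\bar TQ_iG).
\end{align*}
We have $\sum_i(E_iF,T_iE_iF)=\sum_i(E_iF,\bar TE_iF)\le\mu\|F\|_2^2$, and likewise for $G$. Since $T_i\succeq0$, the Cauchy--Schwarz inequality bounds the first three sums by $2\sqrt{\mu u}$, $\sqrt{2e\mu u}$ and $\sqrt8\,u$ respectively.

The fourth sum equals $\sum_I|I|(F_I,\bar TG_I)$, and only sets with $|I|\le\min(q,N)$ contribute. For these sets, \eqref{eq-gamma} and the inequality $\ell\delta\le1$ give
$$
|I|\,\|\bar T\|\le\sqrt{qN\gamma}=\sqrt{q\delta\mu}\le\sqrt{\mu u/6}.
$$
Altogether,
$$
M\le\big(2+\sqrt{2e}+\sqrt{e/6}\big)\sqrt{\mu u}+\sqrt8\,u\le6\sqrt{\mu u}+3u .
$$
This proves Theorem~\ref{th-moment}.\qed

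\section{Proof of Theorem~\ref{th-lower}}\label{sec-lower}

We give one example for each term. The first two satisfy $(MSR_K)$, and hence $(MER_K)$. The third satisfies $(MER_K)$. Note that $\err_N(B)$ is nonincreasing in $N$, because an average of $N+1$ terms is the mean of the averages obtained by omitting one term.

\subsection{The term $K\eps^{-2}$}
Let $m=\lceil16n/K\rceil$ and $B=\frac1mGG^t$, where $G$ is an $n\times m$ standard Gaussian matrix. If $P$ has rank $k$, the standard Gaussian estimate gives
$$
\Prob(\|PG\|>\sqrt m+\sqrt k+r)\le e^{-r^2/2}.
$$
So $\Prob(\|PBP\|>t)\le e^{-t/8}$ for $t\ge16\max(1,k/m)$, and $(MSR_K)$ holds when $c\ge c_0(\eta)$.

Consider the first column of $\frac1N\sum B_i$ without its diagonal entry. Its length has the law of $\chi_{Nm}\chi_{n-1}/(Nm)$, with two independent chi variables. Since $\E\chi_k\ge\sqrt{2k/\pi}$,
$$
\err_N(B)\ge\frac2\pi\sqrt{\frac{n-1}{Nm}} .
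$$
As $m\le(16+c)n/K$, the inequality $\err_N(B)\le\eps$ forces $N\ge C^{-1}K\eps^{-2}$.

\subsection{The term $h_\eta(\eps)\log n$}
Diagonal matrices are known to produce a factor $\log n$, see for instance \cite{INP}. We combine them with a heavy-tailed scalar. In this subsection the constants depend only on $\eta$.

Let $t_0=\eta/(1+\eta)$, and let $\Prob(\xi>t)=(t_0/t)^{1+\eta}$ for $t\ge t_0$, so that $\E\xi=1$. Take independent random signs $\sigma_1,\dots,\sigma_n$, independent of $\xi$, and put
$$
B=\xi\,\mathrm{diag}(1+\sigma_1,\dots,1+\sigma_n).
$$
Since $\|B\|\le2\xi$, property $(MSR_K)$ holds when $c\ge2^{1+\eta}$.

Let $r=\lfloor\log_2n\rfloor$ and $m=\lceil N/r\rceil$. Take $rm$ copies of $B$, and put $R_k=\sum_{i\le rm}\xi_i\sigma_{ik}$. Changing all the signs and using the triangle inequality, we get
$$
\err_N(B)\ge\err_{rm}(B)\ge\frac1{rm}\,\E\max_{k\le n}|R_k| .
$$
Split the indices $i$ into $r$ groups of size $m$, and write $R_k=\sum_{l\le r}R_{kl}$ accordingly. The array $(R_{kl})$ has the same law as $(\sigma'_{kl}|R_{kl}|)$, where the $\sigma'_{kl}$ are new independent signs. With probability $1-(1-2^{-r})^n\ge1/2$, there is a $k$ such that $\sigma'_{kl}=1$ for all $l$. Choosing the first such $k$, we find
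$$
\err_N(B)\ge\frac1{2m}\,\E\Big|\sum_{i\le m}\xi_i\sigma_{i1}\Big| .
$$

Let $T=m^{1/(1+\eta)}$ and $v=\E\min(\xi,T)^2$, so that $mv\ge t_0^{1+\eta}T^2$. By the contraction principle, replacing $\xi_i$ by $\min(\xi_i,T)$ does not increase the last expectation. The truncated sum has second moment $mv$, and its fourth moment is at most $3(mv)^2+T^2mv\le C(mv)^2$. H\"older's inequality therefore gives $\err_N(B)\ge C^{-1}\sqrt{v/m}$.

Up to a constant, $v/m$ is at least $m^{-2\eta/(1+\eta)}$, $\log(em)/m$ or $1/m$, according as $\eta<1$, $\eta=1$ or $\eta>1$. So for $\eps\le\eps_0(\eta)$, the inequality $\err_N(B)\le\eps$ forces $m\ge C^{-1}h_\eta(\eps)\ge2$. Then $N\ge rm/2\ge C^{-1}h_\eta(\eps)\log n$.

\subsection{The term $K\eps^{-2}\log n/\log K$}
Put
$$
K_0=\lfloor\min(K,n)\rfloor,\qquad k=\max\Big(1,\Big\lfloor\frac{\log n}{\log(eK_0)}\Big\rfloor\Big),\qquad d=K_0k .
$$
Then $k\le d/2$, $\binom dk\le n$ and $d\ge C^{-1}K\log n/\log K$. For a symmetric $d\times d$ matrix $Z$, let $\Gamma(Z)$ be its second quantization on $\Lambda^k\R^d$:
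$$
\Gamma(Z)(x_1\wedge\dots\wedge x_k)=\sum_{j\le k}x_1\wedge\dots\wedge Zx_j\wedge\dots\wedge x_k .
$$
The eigenvalues of $\Gamma(Z)$ are the sums of $k$ eigenvalues of $Z$ with distinct indices. Let $U$ be uniform on $S^{d-1}$, and let $B=K_0\,\Gamma(UU^t)$. Then $B\succeq0$, $\|B\|=K_0$, and $\E B$ is the identity.

For a unit vector $x$, the variable $\langle Bx,x\rangle$ is a nonnegative quadratic form in $U$ with mean $1$. It is therefore a convex combination of variables distributed as $dU_1^2$, whose moments are bounded independently of $d$. We add an identity block to $B$ in order to reach dimension $n$. This does not change $\err_N(B)$, and the resulting matrix satisfies $(MER_K)$ when $c\ge c_0(\eta)$.

Let $Y_i=dU_iU_i^t-I_d$ and $Z=\frac1N\sum_{i\le N}Y_i$. Then $\err_N(B)=\E\|\Gamma(Z)\|/k$. Since $\Tr Z=0$, the moduli of the nonnegative eigenvalues of $Z$ sum to $\frac12\Tr|Z|$, and so do those of the nonpositive ones. One of these two families has at least $k$ members. Taking its $k$ largest members in modulus, we see that
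$$
\frac{\|\Gamma(Z)\|}k\ge\frac{\Tr|Z|}{2d} .
$$

Suppose that $N\ge d$, and let $b=(d-1)/N$. We have $\E Y_i^2=(d-1)I_d$, $\|Y_i\|=d-1$ and $\Tr(Y_1Y_2)^2\le\Tr Y_1^2Y_2^2$. Hence $\E\Tr Z^2=db$ and $\E\Tr Z^4\le4db^2$. By H\"older's inequality, $\E\Tr|Z|\ge\frac d2\sqrt b$. Thus
$$
\err_N(B)\ge\frac14\sqrt{\frac{d-1}N}\qquad\text{for }N\ge d .
$$
By monotonicity, $\err_N(B)>1/6$ for $N\le d$. So $\err_N(B)\le\eps\le1/6$ forces $N\ge(d-1)/(16\eps^2)$. This completes the proof of Theorem~\ref{th-lower}.\qed

\section{Isotropic log-concave matrices}\label{sec-lc}

Following \cite{Y}, call an $n\times m$ random matrix $A$ isotropic log-concave if the entries of $\sqrt mA$ form a centered isotropic log-concave vector in $\R^{nm}$. Then $B=AA^t$ has mean $I_n$, and
$$
\max(1,n/m)\le\E\|B\|\le n.
$$
It is shown in \cite{Y} that $C(\eps)n$ copies of $B$ suffice. For tall matrices and fixed $\eps$, we can identify the order of the sample size for each individual distribution.

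\begin{prop}
Let $\alpha\in(0,1]$ and $\eps\in(0,1)$. Let $A$ be an $n\times m$ isotropic log-concave matrix with $m\le n^{1-\alpha}$, and let $B=AA^t$. Then $\err_N(B)\le\eps$ whenever
$$
N\ge\frac C{\alpha\eps^2}\,\E\|B\|,
$$
where $C$ is an absolute constant. Conversely, $\err_N(B)\le\eps$ implies $N\ge\E\|B\|/2$.
\end{prop}

\begin{proof}
We check $(MER_K)$ with $K=4\E\|B\|$, $\eta=2$ and an absolute constant $c\ge4$. For $x\in S^{n-1}$, the variable $|A^tx|$ is a seminorm of a log-concave vector and has second moment $1$. By Borell's lemma, $\E\langle Bx,x\rangle^3\le C$. This gives \eqref{eq-def} for rank one.

The Poincar\'e constant of an isotropic log-concave measure on $\R^{nm}$ is at most $C\log(nm)$ \cite{Kl}. A Poincar\'e inequality implies exponential concentration of Lipschitz functions \cite{GM}, so
$$
\Prob(\|A\|>\E\|A\|+r)\le C\exp\Big(-\frac rC\sqrt{\frac m{\log(nm)}}\Big).
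$$
For $t\ge K$ we have $\sqrt t-\E\|A\|\ge\sqrt t/2$ and $tm\ge4\max(n,m)$. In particular $\log(nm)\le2\log(tm)$, and
$$
\Prob(\|B\|>t)\le C\exp\Big(-\frac1C\sqrt{\frac{tm}{\log(tm)}}\Big)\le Ct^{-3}.
$$
Finally, $K\ge n^\alpha$, so $\log n\le\alpha^{-1}\log K\le K/\alpha$, and Theorem~\ref{th-weak} gives the first assertion. The converse follows from $\|\sum_iB_i\|\ge\|B_1\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

\bibitem{ALPT} R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23 (2010), 535--561.

\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48 (2002), 569--579.

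\bibitem{ALO} Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{Proc. STOC} (2015).

\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41 (2012), 1704--1721.

\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34 (2024).

\bibitem{CT} D. Chafa\"{\i} and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170 (2018).

\bibitem{GM} M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105 (1983), 843--854.

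\bibitem{GLPT} O. Gu\'edon, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. \emph{J. Eur. Math. Soc.} 19 (2017).

\bibitem{HP} R. L. Hudson and K. R. Parthasarathy. Quantum Ito's formula and stochastic evolutions. \emph{Comm. Math. Phys.} 93 (1984), 301--323.

\bibitem{INP} G. Ivanov, M. Nasz\'odi and A. Polyanskii. Approximation of the average of some random matrices. arXiv:1909.08316.

\bibitem{JMSW} M. Jirak, S. Minsker, Y. Shen and M. Wahl. Concentration and moment inequalities for sums of independent heavy-tailed random matrices. arXiv:2407.12948.

\bibitem{Kl} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica} (2023).

\bibitem{MP} S. Mendelson and G. Paouris. On the singular values of random matrices. \emph{J. Eur. Math. Soc.} 16 (2014), 823--834.

\bibitem{R} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164 (1999), 60--72.

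\bibitem{SV} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\eps$ moments. \emph{Ann. Probab.} 41 (2013), 3081--3111.

\bibitem{Ti} K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.} (2018). arXiv:1606.03557.

\bibitem{Tr} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8 (2015), 1--230.

\bibitem{Tr2} J. A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. \emph{Commun. Amer. Math. Soc.} 6 (2026), 844--895.

\bibitem{Y} P. Youssef. Estimating the covariance of random matrices. \emph{Electron. J. Probab.} 18 (2013). arXiv:1301.6607.

\bibitem{Z} N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electron. J. Probab.} 29 (2024), no.~13.

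\end{thebibliography}

\end{document}
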